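\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Var}{\operatorname{Var}}

\title{A Short Proof of the Limit Theorem for Kernel Cointegrating Regression with Endogeneity and Semi-Long Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of \citet{MK} gives a mixed normal limit for the Nadaraya--Watson estimator when the regressor is endogenous and its increments are strongly tempered. This article proves it directly. One second moment inequality handles both endogeneity and serial dependence, and one telescoping product gives the limiting characteristic function. We use no martingale limit theorem, no tightness argument for the kernel sums and no earlier result on convergence to local time. The null limit of the associated specification test follows in a few more lines. The theorem needs one correction: when $d=1/2$, it holds in general if and only if $N\lambda/\log N\to\infty$. For every other $d>0$ we prove it for all strongly tempered sequences, under weaker assumptions than the original ones.
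\end{abstract}

\section{Introduction}

In a nonlinear cointegrating regression one observes
\begin{equation}\label{model}
y_k=f(x_k)+u_k,\qquad k=1,\dots,N,
\end{equation}
where $x_k$ is nonstationary, $u_k$ is stationary and $f$ is unknown. Kernel estimators of $f$ were studied by \citet{KMT} and \citet{WP09a}. \citet{WP09b} found that their limit law is unaffected by correlation between $x_k$ and $u_k$, and \citet{WP16} extended this to long memory. \citet{MK} treated regressors whose increments are the tempered linear processes of \citet{SS}. Their main result, Theorem 4.1, is a mixed normal limit whose mixing variable is Brownian local time.

The difficult point is the joint convergence of the numerator and denominator of the estimator. The denominator converges only in distribution, so the classical martingale central limit theorem does not apply. \citet{MK} follow \citet{WP09b}. Their nine propositions verify a smoothness condition on the regressor array and establish uniform integrability and tightness of partial sum processes. For the joint limit itself they refer to the earlier paper. The other standard route is to pass to a martingale and apply the extended martingale limit theorem of \citet{W14}, whose proof then carries the difficulty. See \citet{WP24} and \citet{W26} for recent general results.

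\subsection{Our contributions}

First, we give a self-contained proof of the theorem, based on two observations.
\begin{itemize}
\item Plancherel's identity bounds the conditional mean of a term of the numerator, given the past at lag $r$. These bounds form a geometric series over $r=p,2p,4p,\dots$, so no estimates of long-range cross moments are needed (Lemma \ref{lem:key}).
\item The denominator can be replaced by a statistic $L_N$ on which a single innovation has very little effect. The numerator involves so few observations that these effects add up to $o(1)$. A telescoping product then gives the normality and the independence from local time in one calculation (Proposition \ref{prop:clt}).
\end{itemize}
Besides basic Fourier analysis and probability, we use only Donsker's theorem for i.i.d.\ variables and the law of Brownian local time at zero.

Second, the same calculation applies at several points $x$ at once. Averaging over these points gives the null limit of the specification test, Theorem 5.1 of \citet{MK}, with no analysis of its double sums. Third, we show that the main theorem as originally stated is false in a narrow regime at $d=1/2$, and we determine that regime exactly.

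Several ingredients come from earlier work. The product in Proposition \ref{prop:clt} is that of \citet{M74}, and testing it against a bounded variable is the usual approach to stable convergence \citep[Chapter 3]{HH}. Asymptotic orthogonality to the innovations also underlies \citet{W14}. The summation in Lemma \ref{lem:key} is a mixingale argument in the manner of \citet{M75}. Its closest relatives in this area are the martingale decompositions of \citet{D16,D17}. The gain from centering the error, and the truncation of the error, appear in \citet{WP09b,WP16}. The separation of near and distant pairs in Proposition \ref{prop:lt} follows \citet{J04} and \citet{WP09a}.

\subsection{Organization of the paper}

Section \ref{sec:reg} defines the regressor and Section \ref{sec:init} introduces $L_N$. Sections \ref{sec:est} and \ref{sec:test} state the results on estimation and testing, and Section \ref{sec:disc} concludes. Appendix \ref{app:A} has the proofs. Appendix \ref{app:B} has the counterexample, which the proofs do not use.

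The letters $c,C$ denote positive constants that do not depend on $N$. For a random variable, $\|\cdot\|$ is the $L^2$ norm. For a function on $\mathbb R$, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are Lebesgue norms. Sums over $k$ run from $1$ to $N$ unless restricted further. We write $\to_D$ for convergence in distribution and $\wedge$ for a minimum.

\section{The regressor process}\label{sec:reg}

Let $\eta_k=(\zeta_k,\epsilon_k)'$, $k\in\mathbb Z$, be i.i.d.\ with mean zero, $\E\zeta_0^2=1$ and $\E\epsilon_0^2<\infty$. The two coordinates may be dependent. The characteristic function $\varphi$ of $\zeta_0$ satisfies
\begin{equation}\label{cf}
\int(1+|t|)\,|\varphi(t)|\,dt<\infty.
\end{equation}
For fixed $d>0$ and $c_d\neq0$, the regressor is
\begin{equation}\label{regressor}
x_k=\sum_{s=1}^k\sum_{j=0}^\infty e^{-\lambda j}b_d(j)\,\zeta_{s-j},
\qquad b_d(j)\sim\frac{c_d}{\Gamma(d)}\,j^{d-1}\quad(j\to\infty).
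\end{equation}
The following is assumed throughout.
\begin{itemize}
\item \textbf{Semi-long memory:} $\lambda=\lambda_N\to0$ and $N\lambda\to\infty$.
\end{itemize}
Given a bandwidth $h=h_N$, put
\[
d_N=|c_d|\sqrt N\lambda^{-d},\qquad M=N/d_N,\qquad \nu=Mh.
\]
The formulas of \citet{MK} tacitly take $|c_d|=1$, in which case $\nu=\sqrt N\lambda^dh$.

\section{Initial results}\label{sec:init}

Let $B$ be standard Brownian motion and let
\[
L=L_B(1,0)=\lim_{\varepsilon\to0}\frac1{2\varepsilon}\int_0^1 1\{|B(t)|\le\varepsilon\}\,dt.
\]
By L\'evy's theorem, this almost sure limit has the law of $|N(0,1)|$. In particular $L>0$ a.s.\ and $\E L=\sqrt{2/\pi}$. We write $\Nor,\Nor_1,\Nor_2,\dots$ for independent standard normal variables that are independent of $L$.

Our substitute for $L$ in the sample is
\begin{equation}\label{LN}
L_N=\frac1N\sum_k\chi_{\varepsilon_N}(x_k/d_N),\qquad
\chi_\varepsilon(y)=\varepsilon^{-1}(1-|y|/\varepsilon)_+,
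\end{equation}
where $\varepsilon_N\to0$ slowly. Proposition \ref{prop:lt} shows that $L_N\to_DL$ and that kernel sums divided by $\nu$ are close to multiples of $L_N$. Unlike those sums, $L_N$ changes by only $O(\varepsilon_N^{-2}N^{-1/2})$ when one innovation changes by one unit.

\section{Nonparametric regression function estimation}\label{sec:est}

With $K_h(s)=h^{-1}K(s/h)$, the Nadaraya--Watson estimator is
\[
\hat f(x)=\frac{\sum_ky_kK_h(x_k-x)}{\sum_kK_h(x_k-x)}.
\]

\begin{assumption}\label{as:u}
$u_k=\sum_{j\ge0}\psi_j\eta_{k-j}$, where $\psi_j=(\psi_{j1},\psi_{j2})$ and $\sum_jj^{1/4}(|\psi_{j1}|+|\psi_{j2}|)<\infty$.
\end{assumption}

\begin{assumption}\label{as:K}
$K$ is non-negative and bounded, and $\int K=1$.
\end{assumption}

\begin{assumption}\label{as:f}
At the given $x$ there are $\gamma\in(0,1]$ and $f_1$ with $\int K(s)f_1(s,x)\,ds<\infty$ such that $|f(x+hs)-f(x)|\le h^\gamma f_1(s,x)$ for all $s$ and all small $h$.
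\end{assumption}

Put $\sigma^2=\E(u_0^2)\int K^2$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:u}--\ref{as:f} hold, and let $\nu\to\infty$ and $\nu h^{2\gamma}\to0$. Suppose that
\begin{equation}\label{boundary}
d\neq1/2\qquad\text{or}\qquad N\lambda/\log N\to\infty.
\end{equation}
Then
\begin{equation}\label{lim1}
\sqrt\nu\,\big(\hat f(x)-f(x)\big)\to_D\sigma\,\Nor\,L^{-1/2}
\end{equation}
and
\begin{equation}\label{lim2}
\Big\{h\sum_kK_h(x_k-x)\Big\}^{1/2}\big(\hat f(x)-f(x)\big)\to_DN(0,\sigma^2).
\end{equation}
\end{theorem}

\begin{remark}
Condition \eqref{boundary} is absent from \citet{MK}, but it cannot be dropped or weakened. For every sequence $\lambda_N$ that violates it, Proposition \ref{prop:counter} gives a Gaussian model that satisfies their assumptions and for which \eqref{lim1} is false. Thus Theorem \ref{thm:main} covers every pair $(d,\lambda_N)$ for which their theorem is true.
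\end{remark}

\begin{remark}
Several of the original hypotheses are not needed: a moment of $\eta_0$ of order greater than two, $\sum_j\psi_j\ne0$, continuity of $K$, integrability of its Fourier transform, and $\int Kf_1^2<\infty$.
\end{remark}

\section{Specification test for the regression function}\label{sec:test}

To test $H_0:f=g(\cdot,\theta_0)$, \citet{WP16} and \citet{MK} use a version of the statistic of \citet{HM},
\[
T_N=\int\Big\{\sum_kK\Big(\frac{x_k-x}h\Big)\big[y_k-g(x_k,\hat\theta_N)\big]\Big\}^2\pi(x)\,dx.
\]

\begin{assumption}\label{as:test}
$K$ is bounded and integrable, $\pi\ge0$ is integrable, and $|\hat\theta_N-\theta_0|=o_P(\nu^{-1/2})$. Moreover $|g(x,\theta)-g(x,\theta_0)|\le C|\theta-\theta_0|\,g_1(x)$, where
\begin{equation}\label{envelope}
\limsup_{h\to0}\iint|K(s)|\,g_1^2(x+hs)\,\pi(x)\,ds\,dx<\infty.
\end{equation}
\end{assumption}

\begin{theorem}\label{thm:test}
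Let Assumptions \ref{as:u} and \ref{as:test} hold, and let $h\to0$ and $\nu\to\infty$. If $d=1/2$, suppose that $N\lambda\ge\log^2N$ for large $N$. Then, under $H_0$,
\[
\nu^{-1}T_N\to_D\sigma^2L\int\pi(x)\,dx.
\]
\end{theorem}

\begin{remark}
For $h\to0$, the other rate conditions follow from the original one, $N^{1/2-\delta_0}\lambda^dh\to\infty$. We read the support condition in Assumption 5.1 of \citet{MK} as applying to each of $K$ and $\pi$. Their Assumption 5.2 then gives \eqref{envelope}, because $|g_1(x+hs)|\le|g_1(x)|+C|g_2(x)|$ on the support of $K$ and $\int(g_1^2+g_2^2)\pi<\infty$. Condition \eqref{envelope} also allows the Gaussian kernel when $\pi$ has compact support and $g_1(x)\le Ce^{C|x|}$.
\end{remark}

\section{Discussion and future work}\label{sec:disc}

The form \eqref{regressor} enters the proofs only through elementary bounds on its coefficients. Some of these serve only to reach the exact threshold at $d=1/2$. For $d\ne1/2$ the scale $v_k$ below can be replaced by $s_k$ in the density bounds, and Lemma \ref{lem:dens}(ii) then follows from part (i) by conditioning. When \eqref{boundary} fails, we have not identified the correct replacement for \eqref{lim1}, nor decided whether \eqref{lim2} alone remains valid.

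\appendix
\numberwithin{equation}{section}

\section{Technical Details and Proofs}\label{app:A}

\subsection{Preliminaries and Lemmas}

In this appendix $h\to0$, $\nu\to\infty$ and \eqref{boundary} hold, as they do in both theorems, and $N$ is large. In particular $M\to\infty$. Changing the signs of $b_d$, $\zeta_k$ and $\psi_{j1}$ if necessary, we take $c_d>0$. Write $\E_k$ for conditional expectation given $\F_k=\sigma(\eta_i:i\le k)$.

Put $\ell=1/\lambda$, and let $\phi(j)=e^{-\lambda j}b_d(j)$ for $j\ge0$ and $\phi(j)=0$ for $j<0$. With $x_0=0$,
\[
x_{i+k}-x_i=\sum_{j\ge0}a_{k,j}\,\zeta_{i+k-j},\qquad a_{k,j}=\sum_{j-k<s\le j}\phi(s).
\]
For $j<k$ we have $a_{k,j}=a_j:=\sum_{s\le j}\phi(s)$. Define
\[
s_k=\sqrt k\,(k\wedge\ell)^d,\qquad v_k^2=s_k^2+k^2\sum_{2k\le j\le\ell}j^{2d-2}.
\]
Then $v_k\ge c(k\wedge\ell)\ell^{d-1/2}$: use the terms $j\ge\ell/2$ if $k\le\ell/4$, and $s_k$ otherwise. We need four elementary facts.

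\medskip\noindent
\textbf{(P1)} Summing $|\phi|$ gives $|a_{k,j}|\le C\ell^d$ and $|a_j|\le C((j+1)\wedge\ell)^d$. A Riemann sum for $\Gamma(d)$ gives $a_j/\ell^d\to c_d$ as $\lambda\to0$ and $\lambda j\to\infty$. Since $|\phi(j)|\le C\ell^{d-1}e^{-\lambda j/2}$ for $j\ge\ell$,
\[
\sum_{j\ge k+n}a_{k,j}^2\le C(k\wedge\ell)^2\ell^{2d-1}e^{-\lambda n}\le Cv_k^2e^{-\lambda n}\qquad(n\ge\ell).
\]

\noindent
\textbf{(P2)} If $k\ge k_0(m)$ and any $m$ entries are removed, the vector $(a_j)_{j<k}$ still has Euclidean norm at least $cs_k$, and $(a_{k,j})_{k/2\le j\le k+\ell}$ still has norm at least $cv_k$. Indeed, for large $k$ we have $a_{k,j}\ge cs_k/\sqrt k$ when $k/2\le j<k$, and $a_{k,j}\ge ckj^{d-1}$ when $2k\le j\le\ell$. The last bound is monotone in $j$ and is at most $Cv_k/\sqrt k$ at both ends of its range. So the removal costs only a fraction $O(m/k)$ of the sum of the squared lower bounds.

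\medskip\noindent
\textbf{(P3)} For fixed $\delta\in(0,1]$,
\[
\sum_{k\le\delta N}v_k^{-1}\le(C\sqrt\delta+o(1))M.
\]
The terms $k>\ell$ contribute at most $2\sqrt{\delta N}\,\ell^{-d}$. The terms $k\le\ell$ contribute $O(1+\ell^{1/2-d})=o(M)$ if $d\ne1/2$. If $d=1/2$, then $v_k^2$ is of order $k^2\log(e\ell/k)$ and they contribute $O(\sqrt{\log\ell})$. This is $o(M)$ by \eqref{boundary}, which is used nowhere else.

\medskip\noindent
\textbf{(P4)} Let $q$ be the first index with $b_d(q)\ne0$. Then $x_k-\phi(q)\zeta_{k-q}$ and all earlier regressors are $\F_{k-q-1}$-measurable. By \eqref{cf}, $\zeta_0$ has a bounded density. Hence $\E_{k-q-1}|g(x_k)|\le C\|g\|_1$ for every integrable $g$.

\begin{lemma}\label{lem:dens}
For a square summable sequence $\alpha$, let $[\alpha]$ be its Euclidean norm after the eight entries of largest modulus are removed.
\begin{itemize}
\item[(i)] If $[\alpha]>0$, then $\sum_j\alpha_j\zeta_j$ has a continuously differentiable density $\rho$, and
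\[
\|\rho\|_\infty+\|\rho\|_2^2\le C[\alpha]^{-1},\qquad
\|\rho'\|_\infty\le C[\alpha]^{-2},\qquad
\|\rho'\|_2^2\le C[\alpha]^{-3}.
\]
\item[(ii)] Fix $\delta>0$ and put $r_0=k_0(8)$. For large $N$, $k\ge\delta N$ and $r\ge r_0$, the pair $(x_k,x_{k+r})$ has a density bounded by $C/(v_kv_r)$.
\end{itemize}
\end{lemma}

\begin{proof}
As $\varphi$ is $1$-Lipschitz, $|\varphi|\ge|\varphi(t)|/2$ within distance $|\varphi(t)|/2$ of $t$. So \eqref{cf} gives $|t||\varphi(t)|^2\le C$. Also $|\varphi(t)|<1$ for $t\ne0$, and $|\varphi(t)|^2=1-t^2+o(t^2)$ near zero. Together these give $|\varphi(t)|\le(1+ct^2)^{-1/4}$ for all $t$.

Order the $\alpha_j$ by decreasing modulus and deal them cyclically into eight classes. Each class has sum of squares at least $[\alpha]^2/8$. Using $\prod(1+c\alpha_j^2)\ge1+c\sum\alpha_j^2$ in each class, we get
\begin{equation}\label{cfbound}
\prod_j|\varphi(\alpha_j)|\le C(1+[\alpha]^2)^{-2}.
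\end{equation}
Apply this to $t\alpha$. Fourier inversion and Plancherel's identity give (i).

For (ii), write $x_k=\sum\alpha_i\zeta_i$ and $x_{k+r}-x_k=\sum\beta_i\zeta_i$, and remove any eight indices. By (P1) and (P2), on $\{i\le k/2\}$ the norm of $\alpha$ is at least $cv_k$ and that of $\beta$ is at most $Cv_re^{-\lambda k/4}=o(v_r)$. On $\{i\ge k-\ell\}$ the norm of $\beta$ is at least $cv_r$ and that of $\alpha$ is at most $C\ell^{d+1/2}=o(v_k)$. Adding the triangle inequalities on the two sets gives $[s\alpha+t\beta]\ge c(|s|v_k+|t|v_r)$. Now use \eqref{cfbound} and Fourier inversion in the plane.
\end{proof}

By (P2) and part (i), $x_k$ has a density bounded by $C/v_k$ for $k\ge r_0$. With (P3), and (P4) for $k<r_0$, this gives
\begin{equation}\label{first}
\sum_{k\le\delta N}\E|g(x_k)|\le(C\sqrt\delta+o(1))\,M\|g\|_1,
\end{equation}
uniformly over integrable $g$.

\begin{lemma}\label{lem:key}
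Let $\|g\|_\infty\le1$ and $\|g\|_1\le h$. Let $w_k=w(\eta_{k-j},\dots,\eta_{k-j-m+1})$ have mean zero and finite variance, where $j\ge0$. Put $Y_k=w_kg(x_k)$ and $p=\max\{q+1,r_0,k_0(m+8)\}$. Then
\begin{align}
\Big\|\sum_{k\ge2p}\E_{k-p}Y_k\Big\|&\le C(1+j)^{1/4}\|w_0\|\sqrt{\nu h},\label{key1}\\
\Big\|\sum_kY_k\Big\|&\le C(1+j)^{1/4}\|w_0\|\sqrt\nu,\label{key2}
\end{align}
where $C$ depends on $m$ but not on $j$, $w$ or $g$.
\end{lemma}

\begin{proof}
Take $\|w_0\|=1$. For $p\le r\le k/2$, split $x_k=\sum_ia_{k,i}\zeta_{k-i}$ as $U+R+P$. Here $U$ has the lags $j\le i<j+m$, $R$ has the other lags $i<r$, and $P$ has the rest. Then $(w_k,U)$, $R$ and $P$ are independent. Put $G(y)=\E g(y+R)$. By (P2), Lemma \ref{lem:dens}(i) and Young's inequality, $P$ has a density bounded by $C/v_k$, and
\[
\|G\|_2^2\le Ch^2/s_r,\qquad\|G'\|_2^2\le Ch^2/s_r^3.
\]
Integrating out $R$ gives $\E_{k-r}Y_k=\E_{k-r}[w_kG(U+P)]$. Hence
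\[
\|\E_{k-r}Y_k\|^2\le\E[w_k^2G^2(U+P)]\le\frac{Ch^2}{v_ks_r}.
\]
If $r\ge j+m$, we gain a factor $1/r$. In that case $(w_k,U)$ is independent of $\F_{k-r}$. Since $\E w_k=0$, we have $\E_{k-r}Y_k=H(P)$ with
\[
H(y)=\E\big[w_k\{G(y+U)-G(y)\}\big],\qquad\|H\|_2\le\|U\|\,\|G'\|_2,
\]
and $\|U\|^2\le Cs_r^2/r$ by (P1).

Put $Z_k^r=1\{k\ge2r\}\,\E_{k-r}Y_k$. From $s_r\ge\sqrt r$ and (P3),
\begin{equation}\label{scale}
\sum_k\|Z_k^r\|^2\le C\nu h\times
\begin{cases}r^{-1/2},&r<j+m,\\ r^{-3/2},&r\ge j+m.\end{cases}
\end{equation}
The variable $D_k=Z_k^r-Z_k^{2r}$ is $\F_k$-measurable and has $\|D_k\|\le\|Z_k^r\|$. It vanishes for $k<2r$, and $\E_{k-2r}D_k=0$ for $k\ge4r$. So the $D_k$ in each residue class modulo $2r$ are orthogonal, and $\|\sum_kD_k\|^2\le2r\sum_k\|Z_k^r\|^2$. Telescoping over $r=p,2p,4p,\dots$ and using \eqref{scale},
\[
\Big\|\sum_kZ_k^p\Big\|\le C\sqrt{\nu h}\,\Big(\sum_{r<j+m}r^{1/4}+\sum_{r\ge j+m}r^{-1/4}\Big).
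\]
Both series are geometric, which proves \eqref{key1}.

For $k\ge2p$, the variables $Y_k-Z_k^p$ are orthogonal in each residue class modulo $p$, and integrating out $P$ gives $\|Y_k\|^2\le Ch/v_k$. For $k<2p$ we have $\|Y_k\|\le1$. Thus $\|\sum_k(Y_k-Z_k^p)\|\le C\sqrt\nu$, and \eqref{key2} follows.
\end{proof}

\subsection{Proofs of Theorems}

Both proofs use Propositions \ref{prop:lt} and \ref{prop:clt} below. Put
\[
S_N(x)=\nu^{-1/2}\sum_ku_kK\Big(\frac{x_k-x}h\Big),\qquad
V_N(x)=\nu^{-1}\sum_kK\Big(\frac{x_k-x}h\Big).
\]

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
By \eqref{first} and Assumption \ref{as:f},
\[
\nu^{-1/2}\sum_k\E\Big[|f(x_k)-f(x)|\,K\Big(\frac{x_k-x}h\Big)\Big]\le C\sqrt\nu\,h^\gamma\to0.
\]
So the left sides of \eqref{lim1} and \eqref{lim2} equal $S_N(x)+o_P(1)$ divided by $V_N(x)$ and by $V_N(x)^{1/2}$, respectively. The two propositions give $(S_N(x),V_N(x))\to_D(\sigma\Nor\sqrt L,L)$. Since $L>0$ a.s., both limits follow.
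\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:test}}]
We may assume $\int\pi=1$. Put $X_N(x)=S_N^2(x)-\sigma^2L_N$. Applying \eqref{key2} to each term $\psi_j\eta_{k-j}$ shows that $\sup_x\E|X_N(x)|\le C$. Draw $z_1,\dots,z_J$ from the density $\pi$, independently of each other and of the data. They are a.s.\ distinct. By Jensen's inequality, Proposition \ref{prop:clt} and dominated convergence in $(z_i)$,
\[
\E\Big|\int X_N(x)\pi(x)\,dx\Big|\le\E\Big|\frac1J\sum_{i=1}^JX_N(z_i)\Big|
\to\sigma^2\,\E L\;\E\Big|\frac1J\sum_{i=1}^J(\Nor_i^2-1)\Big|.
\]
Here $S_N^2(z)$ and $L_N$ are uniformly integrable for each fixed $z$, because they are non-negative and converge in distribution together with their means. Letting $J\to\infty$ gives $\int S_N^2\pi\to_D\sigma^2L$.

It remains to account for $\hat\theta_N$. For $G\ge0$ and $r\ge r_0$, Lemma \ref{lem:dens}(i) gives $\E_kG(x_{k+r})\le C\|G\|_1/s_r$. As in (P3), $\sum_{r\le N}s_r^{-1}\le CM$; when $d=1/2$ this uses $N\lambda\ge\log^2N$. With \eqref{first}, and the Cauchy--Schwarz inequality for $r<r_0$,
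\[
\Big\|\sum_kG(x_k)\Big\|^2\le CM\|G\|_2^2+CM^2\|G\|_1^2.
\]
For $G(y)=|K((y-x)/h)|\,g_1(y)$, the right side is at most $C\nu^2\int|K(s)|g_1^2(x+hs)\,ds$. By \eqref{envelope} and the triangle inequality in $L^2(\pi)$,
\[
\Big|(T_N/\nu)^{1/2}-\Big(\int S_N^2\pi\Big)^{1/2}\Big|\le|\hat\theta_N-\theta_0|\,O_P(\sqrt\nu)=o_P(1).\qedhere
\]
\end{proof}

\subsection{Propositions and Their Proofs}

\begin{proposition}\label{prop:lt}
There is a sequence $\varepsilon_N\to0$ with $\varepsilon_N\ge N^{-1/10}$ such that $L_N\to_DL$ and $\E L_N\to\E L$. Suppose that $g=g_N$ satisfies $\|g\|_\infty\le C$, $\|g\|_1\le Ch$, $h^{-1}\int g\to\kappa$, and $h^{-1}\int_{|y|>D}|g|\to0$ for some fixed $D$. Then
\[
\E\Big|\nu^{-1}\sum_kg(x_k)-\kappa L_N\Big|\to0.
\]
\end{proposition}

\begin{proof}
By (P1),
\[
\max_{k\le N}\Big\|\frac{x_k}{d_N}-\frac1{\sqrt N}\sum_{i=1}^k\zeta_i\Big\|^2
\le\frac1N\sum_{j<N}\Big(\frac{a_j}{c_d\ell^d}-1\Big)^2+\frac{C\ell}N\to0.
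\]
For fixed $\varepsilon$ the function $\chi_\varepsilon$ is bounded and Lipschitz. So Donsker's theorem gives $N^{-1}\sum_k\chi_\varepsilon(x_k/d_N)\to_D\int_0^1\chi_\varepsilon(B(t))\,dt$, with convergence of means. As $\varepsilon\to0$, this integral tends to $L$ a.s., and its mean tends to $\int_0^1(2\pi t)^{-1/2}dt=\E L$. A sufficiently slow diagonal sequence proves the first claim.

The difference in the second claim is $N^{-1}\sum_kY_k$, where
\[
Y_k=\mu(x_k/d_N),\qquad\mu(y)=(d_N/h)\,g(d_Ny)-\kappa\chi_{\varepsilon_N}(y).
\]
The hypotheses give $\|\mu\|_1\le C$, $\|\mu\|_\infty=o(N)$ and
\[
\omega_N:=\Big|\int\mu\Big|+\int(1\wedge|y|)\,|\mu(y)|\,dy\to0.
\]
By \eqref{first}, the terms $k\le\delta N$ contribute at most $C\sqrt\delta+o(1)$ in $L^1$. The second moment of the remainder is at most $2N^{-2}\sum|\E Y_kY_{k+r}|$, summed over $\delta N<k\le k+r\le N$. For these $k$ we have $d_N/v_k\le C_\delta$. Fix $\delta'\in(0,1)$.
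\begin{itemize}
\item For $r<r_0$, use $\E Y_k^2\le C_\delta\|\mu\|_\infty=o(N)$. These pairs contribute $o(1)$.
\item For $r_0\le r\le\delta'N$, Lemma \ref{lem:dens}(ii) gives $\E|Y_kY_{k+r}|\le C_\delta d_N/v_r$. By (P3), these pairs contribute at most $C_\delta\sqrt{\delta'}+o(1)$.
\item For $r>\delta'N$, the conditional density of $x_{k+r}/d_N$ given $\F_k$ and its derivative are bounded by $C_{\delta'}$, by (P2) and Lemma \ref{lem:dens}(i). So $|\E_kY_{k+r}|\le C_{\delta'}\omega_N$, and these pairs contribute $o(1)$.
\end{itemize}
Let $N\to\infty$, then $\delta'\to0$, then $\delta\to0$.
\end{proof}

\begin{proposition}\label{prop:clt}
Let Assumption \ref{as:u} hold and let $K$ be bounded and integrable. For distinct $z_1,\dots,z_J$,
\[
\big(S_N(z_1),\dots,S_N(z_J),L_N\big)\to_D\big(\sigma\Nor_1\sqrt L,\dots,\sigma\Nor_J\sqrt L,L\big),
\]
and $\E S_N^2(z_i)\to\sigma^2\E L$.
\end{proposition}

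\begin{proof}
Fix $t\in\mathbb R^J$, and put $g(y)=\sum_it_iK((y-z_i)/h)$ and $g_k=g(x_k)$. Since the $z_i$ are distinct and $K\in L^2$, we have $h^{-1}\int g^2\to\kappa:=\sum_it_i^2\int K^2$. Let $S=\nu^{-1/2}\sum_ku_kg_k$ and $\tau^2=\kappa\,\E u_0^2$. It suffices to prove
\begin{equation}\label{goal}
\E\big[\Psi(L_N)e^{\ii S}\big]\to\E\big[\Psi(L)e^{-\tau^2L/2}\big],\qquad\E S^2\to\tau^2\E L,
\end{equation}
for Lipschitz $\Psi$ of compact support. Indeed, tightness of $L_N$ extends the first limit to $\Psi(y)=e^{\ii sy}$, and the continuity theorem applies.

\medskip\noindent\emph{Step 1: truncation.}
Let $\tilde\eta_k$ be $\eta_k1\{|\eta_k|\le m\}$ minus its mean, and put $w_k=\sum_{j<m}\psi_j\tilde\eta_{k-j}$. Then $u_k-w_k=\sum_je_j(\eta_{k-j})$ with centered terms, and $\sum_j(1+j)^{1/4}\|e_j(\eta_0)\|\to0$ as $m\to\infty$. Apply \eqref{key2} to each term, as a function of a single innovation. It follows that replacing $u_k$ by $w_k$ changes $S$ by an amount that tends to zero in $L^2$ as $m\to\infty$, uniformly in large $N$. Also $\E w_0^2\to\E u_0^2$. We may therefore assume that $u_k$ is a bounded function of $\eta_k,\dots,\eta_{k-m+1}$, with $m$ fixed.

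\medskip\noindent\emph{Step 2: centering.}
With $p$ as in Lemma \ref{lem:key}, put
\[
\xi_k=\nu^{-1/2}\big(u_kg_k-\E_{k-p}[u_kg_k]\big)1\{k\ge2p\},\qquad Q=\sum_k\xi_k^2.
\]
Then $\E_{k-p}\xi_k=0$, and $\|S-\sum_k\xi_k\|\to0$ by \eqref{key1}. Moreover
\begin{equation}\label{xi}
|\xi_k|\le C\nu^{-1/2}\big(|g_k|+\E_{k-p}|g_k|\big)\le C\nu^{-1/2}.
\end{equation}
By (P4), $\E_{k-p}|g_k|\le Ch$ and $\E|g_{k-r}g_k|\le Ch\,\E|g_{k-r}|$ for $0<r<k$. By \eqref{first}, $\sum_k\E|g_k|\le C\nu$. Hence
\begin{equation}\label{near}
\sum_k\sum_{0<r<p}\E|\xi_{k-r}\xi_k|\le Ch,
\end{equation}
and $Q-\nu^{-1}\sum_ku_k^2g_k^2\to0$ in $L^1$. In the last sum, \eqref{key2} lets us replace $u_k^2$ by $\E u_0^2$ with an $L^2$ error $O(\nu^{-1/2})$. Proposition \ref{prop:lt}, applied to $g^2$, then gives
\begin{equation}\label{Q}
\E|Q-\tau^2L_N|\to0.
\end{equation}
By \eqref{near}, $\E(\sum_k\xi_k)^2=\E Q+O(h)$. This proves the second limit in \eqref{goal}.

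\medskip\noindent\emph{Step 3: the effect of single innovations.}
Put $F=\Psi(L_N)e^{-\tau^2L_N/2}$ and $F_k=\E_kF$. By (P1), changing $\zeta_k$ by $z$ changes every $x_i/d_N$ by at most $C|z|N^{-1/2}$. So it changes $F$ by at most $C|z|\varepsilon_N^{-2}N^{-1/2}\le C|z|N^{-3/10}$. Replacing the last $p$ innovations up to time $k$ by independent copies, we get
\[
|F_k-F_{k-p}|\le CN^{-3/10}W_k,\qquad W_k=\sum_{0\le i<p}(1+|\zeta_{k-i}|).
\]
The variable $W_k$ is independent of $\F_{k-p}$. For $k\ge2p$, the conditional density of $x_k$ given $\zeta_k,\dots,\zeta_{k-p+1}$ is at most $C/v_k$, by (P2) and Lemma \ref{lem:dens}(i). So \eqref{xi} gives $\E[W_k|\xi_k|]\le C\nu^{-1/2}h/v_k$. By (P3) and $\nu\le C\sqrt N$,
\begin{equation}\label{influence}
\sum_k\E\big[|F_k-F_{k-p}|\,|\xi_k|\big]\le CN^{-3/10}\sqrt\nu\to0.
\end{equation}

\medskip\noindent\emph{Step 4: the product.}
Choose $A\ge1$ such that $\tau^2y\le A-1$ on the support of $\Psi$. Put
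\[
I_k=1\Big\{\sum_{i\le k-p}\xi_i^2\le A\Big\},\qquad\Pi_k=\prod_{i\le k}(1+\ii I_i\xi_i).
\]
Then $|\Pi_k|^2\le\exp(A+p\max_i\xi_i^2)\le C$. Since $F_{k-p}\Pi_{k-p}I_k$ is $\F_{k-p}$-measurable and $\E_{k-p}\xi_k=0$,
\[
\E[F\Pi_N]-\E F=\ii\sum_k\E[F_k\Pi_{k-1}I_k\xi_k]
=\ii\sum_k\E\big[(F_k\Pi_{k-1}-F_{k-p}\Pi_{k-p})I_k\xi_k\big].
\]
The difference in parentheses has modulus at most $C|F_k-F_{k-p}|+C\sum_{0<r<p}|\xi_{k-r}|$. So the right side tends to zero, by \eqref{near} and \eqref{influence}.

On $\{Q\le A\}$ every $I_k$ equals one. There the expansion $\log(1+\ii y)=\ii y+y^2/2+O(|y|^3)$ gives
\[
\Pi_N=\exp\Big(\ii\sum_k\xi_k+Q/2+O(\nu^{-1/2})\Big).
\]
By \eqref{Q}, $Q-\tau^2L_N\to0$ in probability, and the event $\{F\ne0,\,Q>A\}$ has probability tending to zero. So the bounded variable $F\Pi_N-\Psi(L_N)e^{\ii S}$ tends to zero in probability. Therefore
\[
\E\big[\Psi(L_N)e^{\ii S}\big]=\E F+o(1)\to\E\big[\Psi(L)e^{-\tau^2L/2}\big].\qedhere
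\]
\end{proof}

\section{Necessity of the Condition at $d=1/2$}\label{app:B}

\begin{proposition}\label{prop:counter}
Let $d=1/2$, $\lambda\to0$, $N\lambda\to\infty$ and $\liminf N\lambda/\log N<\infty$. There is a Gaussian model with $c_d=1$ that satisfies the hypotheses of Theorem 4.1 of \citet{MK} and for which \eqref{lim1} fails.
\end{proposition}

\begin{proof}
We write $\asymp$ for two-sided bounds up to constants. Since $\log N=\log(N\lambda)+\log\ell$, we can pass to a subsequence on which $M^2=N\lambda\le C\log\ell$. Take $\eta_k$ standard bivariate normal and
\[
u_k=\epsilon_k,\quad b_d(j)=\{\pi(j+1)\}^{-1/2},\quad f=0,\quad x=0,\quad\gamma=1,\quad h=M^{-1/2}.
\]
Let $K$ be the uniform density on $[-1/2,1/2]$ convolved with a centered normal density. Then $K$ is smooth, its Fourier transform is integrable, $0<K\le1$, and $\sigma^2=\int K^2$ can be made as close to $1$ as we wish. We show below that $V_N=V_N(0)$ satisfies
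\begin{equation}\label{moments}
\liminf\E V_N\ge\E L+c_0,\qquad\E V_N^2\le C(\E V_N)^2,
\end{equation}
where $c_0>0$ does not depend on $K$.

Given the regressors, $\sqrt\nu\hat f(0)$ is centered normal with a variance $U_N\le1/V_N$. If \eqref{lim1} held, Laplace transforms would give $U_N\to_D\sigma^2/L$, so $V_N$ would be tight. The Paley--Zygmund inequality and \eqref{moments} give $P(V_N\ge\E V_N/2)\ge c$. Thus $\E V_N$, and with it $\E V_N^2$, would be bounded. Uniform integrability and $V_N\le1/U_N$ would then give $\limsup\E V_N\le\E L/\sigma^2$. This contradicts \eqref{moments} when $\sigma^2$ is close to $1$.

\medskip\noindent\emph{The mean.}
For all $k$, $\Var x_k\le k(\sum_j\phi(j))^2=(1+o(1))k\ell$. Also $a_{k,j}\le C\sqrt k$ for $j<2k$, and $a_{k,j}\le Ckj^{-1/2}e^{-\lambda j/2}$ for $j\ge2k$. With (P2) these give $\Var x_k\asymp v_k^2$. Uniformly in $k$,
\[
\E K(x_k/h)=(1+o(1))\,h\,(2\pi\Var x_k)^{-1/2}.
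\]
So $\E V_N\asymp M^{-1}\sum_kv_k^{-1}$. The terms $k>\ell$ contribute at least $\sqrt{2/\pi}+o(1)$ to $\E V_N$. The terms $k\le\ell$ contribute at least $c\sqrt{\log\ell}/M\ge c_0$.

\medskip\noindent\emph{The second moment.}
The covariance matrix of $(x_k,x_{k+r})$ has determinant
\[
\beta_{k,r}^2\Var x_k,\qquad\beta_{k,r}^2=\min_\theta\Var(x_{k+r}-x_k-\theta x_k).
\]
As the increments are stationary, this determinant is symmetric in $k$ and $r$. So we need only treat $r\le k$. The innovations after time $k$ give $\beta_{k,r}\ge cs_r$.

Now let $r<n:=k\wedge\ell$. For $r\le j<n$, the coefficient of $\zeta_{k-j}$ is $\asymp j^{1/2}$ in $x_k$ and $\asymp rj^{-1/2}$ in $x_{k+r}-x_k$. For any $\theta$, its coefficient in $x_{k+r}-x_k-\theta x_k$ therefore has modulus at least $crj^{-1/2}$, except on one range of the form $j_1\le j\le Cj_1$. This gives $\beta_{k,r}^2\ge cr^2\{\log(n/r)-C\}$. Combined with $\beta_{k,r}\ge cs_r=cr$, it gives $\beta_{k,r}^2\ge cr^2\log(en/r)$. Hence
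\[
\sum_{r\le k}\beta_{k,r}^{-1}\le C\big(\sqrt{\log\ell}+M\big)\le CM\,\E V_N.
\]
Bounding each bivariate normal density by its maximum, we obtain
\[
\E V_N^2\le\nu^{-1}\E V_N+CM^{-2}\sum_kv_k^{-1}\sum_{r\le k}\beta_{k,r}^{-1}\le C(\E V_N)^2.\qedhere
\]
\end{proof}

\end{document}
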